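# STRONG CONSISTENCY AND OPTIMAL RATES FOR SEQUENTIAL DENSITY ESTIMATORS FED WITH THEIR OWN OUTPUT

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Suppose that an unknown probability density function (p.d.f.) $f$ on $R^p$ is estimated from observations $X_1,X_2,\dots$ arriving one at a time. Yamato [14] updated the estimate by adding one kernel for each observation. Isogai [5] put a free coefficient into this recursion,

$$f_n(x)=\Big(1-\frac an\Big)f_{n-1}(x)+\frac{a}{nh_n^p}K\Big(\frac{x-X_n}{h_n}\Big),\qquad \frac12<a\le1,$$

proved strong consistency, and looked for the best $a$. His bound on the mean square error contains a term $n^{-2a}$, which measures how fast the recursion forgets its starting point.

Forgetting becomes the main difficulty when the estimates are published and used to generate synthetic data, which then return without a label. Let $X_n$ be drawn from $f$ with probability $\alpha_n$ and from $f_{n-1}$ otherwise. If $K$ is a centred p.d.f. and $f$ has a mean, the $n$-th step multiplies the bias of $\int xf_n(x)dx$ by $1-a\alpha_n/n$. In this respect Yamato's estimator with a fraction $\alpha$ of real data behaves like Isogai's with $a=\alpha$. If $\sum\alpha_n/n<\infty$, the initial bias is in general never forgotten.

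Deterioration of this kind is called model collapse (Shumailov et al. [10]), and it has been studied in closely related models. Wang, Niu and Li [13] showed that retraining on the accumulated data has a rate exponent equal to the smaller of the clean exponent and the fraction of real data. Turgeman and Tirer [12] found the exact condition for consistency of pooled estimation in a Gaussian model. Bakshi and Chakraborty [2] and Amin et al. [1] showed that suitably designed procedures can keep improving, and [16] treats the cost of missing source labels in classification.

In this paper we shall ask Isogai's two questions, on strong consistency and on optimality, for the class of all sequential estimators under such feedback. The loss is the $L^1$ distance. The $\alpha_n$ are unknown, and synthetic observations may come from any unknown mixture of earlier estimates. Put $A_n=\alpha_1+\dots+\alpha_n$.

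We shall first construct from Isogai's recursion a randomized estimator which is strongly consistent for every p.d.f. as soon as $A_n\to\infty$. This condition cannot be weakened.

We shall then determine the best rate for a Hölder class of smoothness $s$ on the unit cube. It is

$$r_n=\min\Big\{(A_n^2/n)^{-s/(2s+p)},\ A_n^{-s/(3s+p)}\Big\}.$$

One estimator, depending only on the class, attains $r_n$ for all sequences $\{\alpha_n\}$. For each nonincreasing sequence with $A_n\to\infty$, no estimator has maximal risk $o(r_n)$, even if it knows the sequence. Thus a fixed fraction of real data, however small, allows the rate of a clean sample. Roughly speaking, at accuracy $\varepsilon$ one observation is worth $\alpha(\alpha+\varepsilon)$ clean observations.

The estimators mark their own output in two ways. They vanish on small, finely spread sets, so that an observation falling there must be real. This resembles the forbidden words of Kirchenbauer et al. [6]. They also carry small oscillations which reveal the unknown mixture weights, like the diminishing excitation used in adaptive control (Chen and Guo [3]). Both marks are counted in the loss, and the lower bound shows that no other device gives a better rate. We assume exact observations and do not restrict computation.

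Section 2 contains the model and the auxiliary results, and section 3 treats strong consistency. In section 4 we shall prove an upper bound for every totally bounded class and the lower bound for Hölder classes. We shall also attain $r_n$ almost surely when $s$ is only known to lie in a given interval, provided that a bound on the Hölder constant is known and only the latest estimate is fed back.

## 2. Preliminaries and auxiliary results.

A *sequential estimator* is a sequence of p.d.f.'s $f_0,f_1,\dots$ on $R^p$. Each $f_n$ is a measurable function of $X_1,\dots,X_n$ and of a random element $U$ whose law does not depend on $f$. The estimator is *deterministic* if it does not use $U$.

Let $\mathcal F_0\subset\mathcal F_1\subset\cdots$ be $\sigma$-fields such that $U$ is $\mathcal F_0$-measurable and $X_n$ is $\mathcal F_n$-measurable. We consider two kinds of feedback.

**(F1)** Given $\mathcal F_{n-1}$, the p.d.f. of $X_n$ is $\alpha_nf+\sum_{m<n}\pi_{nm}f_m$. The weights $\alpha_n,\pi_{nm}$ are nonnegative, $\mathcal F_{n-1}$-measurable, and sum to one.

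**(F2)** (F1) holds with nonrandom $\alpha_n$ and with $\pi_{n,n-1}=1-\alpha_n$.

Under (F1) the weights may be chosen by an adversary who knows $f$, $U$ and the past.

We write $g[\varphi]=\int\varphi g\,dx$ and $g[B]=\int_Bg\,dx$. The letters $C,c$ denote positive constants which may change from line to line. For bounded $\varphi$ put

$$Z_n(\varphi)=\sum_{t\le n}\big(\varphi(X_t)-E[\varphi(X_t)\mid\mathcal F_{t-1}]\big).$$

Let $P_k$ be the operator of averaging over the dyadic cubes of side $2^{-k}$. Let $d_i(x)=\lfloor2^ix_1\rfloor \bmod 2$ be the $i$-th binary digit of the first coordinate. Under a p.d.f. $g$ with $P_kg=g$, the digits $d_i$, $i>k$, are independent fair bits, independent of the cube containing $x$.

**LEMMA 2.1.** *Assume (F1). Let $T\le\infty$ be a stopping time and let $G_1,G_2,\dots$ be $\mathcal F_0$-measurable random sets with $f[G_i]>0$. Put $\nu_0=0$, and let $\nu_i$ be the first $n$ with $\nu_{i-1}<n\le T$ and $X_n\in G_i$, or $\infty$ if there is none. Suppose that $f_m$ vanishes on $G_i$ for all $m<\min(\nu_i,T)$.*

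*(i) On an enlarged probability space there are $Y_1,Y_2,\dots$, independent given $\mathcal F_0$ with p.d.f.'s $f1_{G_i}/f[G_i]$, such that $Y_i=X_{\nu_i}$ whenever $\nu_i<\infty$.*

*(ii) Almost surely on $\{T=\infty,\ A_n\to\infty\}$, all $\nu_i$ are finite.*

*(iii) If all $G_i$ equal $G$, then for every integer $N\ge1$ and every $y>0$,*

$$\Pr\big(f[G]A_n\ge y\ \text{ for some } n\le T \text{ with } n<\nu_N\big)\le e^{N-y/2}.$$

PROOF. The event $\{\nu_{i-1}<n\le\min(\nu_i,T)\}$ belongs to $\mathcal F_{n-1}$. On it,

$$E[(\varphi1_{G_i})(X_n)\mid\mathcal F_{n-1}]=\alpha_nf[\varphi1_{G_i}]=\frac{f[\varphi1_{G_i}]}{f[G_i]}\Pr(X_n\in G_i\mid\mathcal F_{n-1}).$$

Summation over $n$ shows that $X_{\nu_i}$ has the stated p.d.f., given $\mathcal F_{\nu_{i-1}}$ and $\nu_i<\infty$. When $\nu_i=\infty$, draw $Y_i$ independently from this p.d.f. This proves (i).

Part (ii) follows from Lévy's conditional Borel–Cantelli lemma. Since $1-e^{-1}\ge1/2$, the process $\exp(\frac12f[G]A_n-\sum_{t\le n}1_G(X_t))$, stopped at $\min(T,\nu_N)$, is a supermartingale. The maximal inequality gives (iii).

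The next lemma removes the synthetic part of the data without identifying any single observation.

**LEMMA 2.2.** *Assume (F1). Let $\psi_0,\dots,\psi_r$ be bounded functions and $\tau_0,\dots,\tau_r$ positive numbers. Suppose that $f_0,\dots,f_{n-1}$ are among p.d.f.'s $q_0,\dots,q_r$, possibly random, with $q_m[\psi_m]=\tau_m$ and $q_m[\psi_l]=0$ for $l\ne m$. Put*

$$S_n(\varphi)=\sum_{t\le n}\Big(\varphi(X_t)-\sum_m\frac{\psi_m(X_t)}{\tau_m}q_m[\varphi]\Big),\qquad \hat A_n=S_n(1),\qquad R_m=\frac{Z_n(\psi_m)+A_nf[\psi_m]}{\tau_m}.$$

*Then*

$$\hat A_n=A_n-\sum_mR_m,\qquad S_n(\varphi)-\hat A_nf[\varphi]=Z_n(\varphi)+\sum_mR_m\,(f[\varphi]-q_m[\varphi]).\tag{2.2.1}$$

PROOF. Let $w_m$ be the total weight given to $q_m$ in the first $n$ steps. Then

$$\sum_{t\le n}\varphi(X_t)=Z_n(\varphi)+A_nf[\varphi]+\sum_mw_mq_m[\varphi].$$

Taking $\varphi=\psi_m$ gives $\sum_t\psi_m(X_t)/\tau_m=R_m+w_m$. Hence $S_n(\varphi)=Z_n(\varphi)+A_nf[\varphi]-\sum_mR_mq_m[\varphi]$, and both identities follow.

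We shall use three known inequalities. The first can be found in McDiarmid [8].

**PROPOSITION 2.3.** *Let $Z$ be a sum of martingale differences, the $t$-th of which lies in a predictable interval of length $c_t$. Then $\Pr(|Z|>x)\le2\exp(-2x^2/\sum c_t^2)$. The same holds if $Z$ is a centred function of independent variables which changes by at most $c_t$ when the $t$-th variable is changed.*

The second is the minimum distance inequality of Yatracos [15]. Its proof in [4, Chapter 6] uses only the triangle inequality.

**PROPOSITION 2.4.** *Let $\mathcal G$ be a finite set of p.d.f.'s, let $\mathcal B$ consist of the sets $\{g>g'\}$ with $g,g'\in\mathcal G$, and let $\mu$ be any real function on $\mathcal B$. If $\hat g\in\mathcal G$ minimizes $\max_{B\in\mathcal B}|g[B]-\mu(B)|$, then for every p.d.f. $f$,*

$$\|\hat g-f\|_1\le3\min_{g\in\mathcal G}\|g-f\|_1+4\max_{B\in\mathcal B}|\mu(B)-f[B]|.$$

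The third is Fano's inequality (see [11, Chapter 2]).

**PROPOSITION 2.5.** *If $Q\ge2$ laws have pairwise Kullback–Leibler divergences at most $x$, every rule for deciding between them has average error probability at least $1-(x+\log2)/\log Q$.*

**DEFINITION 2.6.** For a class $\mathcal D$ of p.d.f.'s, $H(\varepsilon)$ is the logarithm of the least number of $L^1$ balls of radius $\varepsilon$, centred in $\mathcal D$, which cover $\mathcal D$.

Let $s>0$ and $L>1$, and let $k$ be the largest integer less than $s$. The Hölder class $\Sigma(s,L)$ consists of the p.d.f.'s on $[0,1]^p$ whose partial derivatives of orders $0,\dots,k$ are bounded by $L$, those of order $k$ being Lipschitz of order $s-k$ with constant $L$.

Two standard facts about $\Sigma(s,L)$ will be needed ([7], [11, Chapter 2]).

**(Σ1)** $H(\varepsilon)\le C\varepsilon^{-p/s}$.

**(Σ2)** For all small $\varepsilon$ the class contains $Q\ge4$ p.d.f.'s with values in $[1/2,3/2]$ on the cube, where $\log Q\ge c\varepsilon^{-p/s}$. Their mutual distances are at least $2\varepsilon$ in $L^1$ and at most $C\varepsilon$ in the supremum norm.

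## 3. Strong consistency.

In this section nothing is assumed about $f$.

For $j\ge1$ choose a dense open $Z^p$-periodic set $O_j$ whose measure $\eta_j$ in the unit cube is at most $2^{-j-1}$. A union of small balls around the rational points will do. Let $U_1,U_2,\dots$ be independent and uniform on the unit cube, and put

$$G_j=\{x: jx-U_j\in O_j\},\qquad W_j=\bigcup_{i>j}G_i .$$

Let $K$ be a bounded, everywhere positive p.d.f. Let $\frac12<a\le1$, and let $h_j=j^{-r/p}$ with $0<r<1$. Put $\nu_0=0$, and let $\nu_j$ be the first $n>\nu_{j-1}$ with $X_n\in G_j$. We run Isogai's recursion on the observations $Y_j=X_{\nu_j}$:

$$g_0=K,\qquad g_j(x)=\Big(1-\frac aj\Big)g_{j-1}(x)+\frac a{jh_j^p}K\Big(\frac{x-Y_j}{h_j}\Big).$$

The published estimate is

$$f_n=\frac{g_j1_{W_j^c}}{g_j[W_j^c]}\qquad\text{for }\nu_j\le n<\nu_{j+1}.\tag{3.0.1}$$

The denominator is positive, because $W_j$ fills at most half of the unit cube.

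**THEOREM 3.1.** *Assume (F1). For every p.d.f. $f$ on $R^p$, the estimator (3.0.1) satisfies*

$$\lim_{n\to\infty}\|f_n-f\|_1=0\quad\text{almost surely on }\{A_n\to\infty\}.$$

PROOF. Let $\tilde f_j$ be the p.d.f. on the torus $R^p/Z^p$ of $jX$ modulo one, where $X$ has p.d.f. $f$. Then

$$f[G_j]=\int_{O_j}\tilde f_j(v+U_j)\,dv.\tag{3.1.1}$$

Let $E_0$ be the set of values of $U_j$ for which (3.1.1) vanishes. The function $v\mapsto\int_{E_0}\tilde f_j(v+u)du$ is continuous and nonnegative, and its integral over $O_j$ is zero. Since $O_j$ is open and dense, this function vanishes identically. Its integral over the torus is the measure of $E_0$. Hence $f[G_j]>0$ a.s.

Lemma 2.1 therefore applies with $T=\infty$. All $\nu_j$ are finite a.s. on $\{A_n\to\infty\}$. Moreover the $Y_j$, and hence the $g_j$, can be defined on the whole probability space so that the pairs $(U_j,Y_j)$ are independent.

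The p.d.f. of $Y_j$ is $\bar f_j(x)=f(x)E[1_{G_j}(x)/f[G_j]]$, while $f(x)=f(x)E[1_{G_j}(x)/\eta_j]$. Thus, by (3.1.1),

$$\|\bar f_j-f\|_1\le E\,|1-f[G_j]/\eta_j|\le\|\tilde f_j-1\|_1\longrightarrow0.\tag{3.1.2}$$

For continuous $f$ with compact support, the last limit is the convergence of Riemann sums. It extends to all $f$ because $f\mapsto\tilde f_j$ is an $L^1$ contraction.

Write $g_j=w_{0j}K+\sum_{i=1}^jw_{ij}K_i(\cdot-Y_i)$, where $K_i=h_i^{-p}K(\cdot/h_i)$. The weights are nonnegative and sum to one. Also $w_{0j}\to0$, and $w_{ij}\le Ci^{a-1}j^{-a}$ for $i\ge1$. Since $a>\frac12$,

$$\sum_{i=1}^jw_{ij}^2\le C/j.\tag{3.1.3}$$

By (3.1.2), $K_i*\bar f_i\to f$ in $L^1$. The Toeplitz lemma gives $\|Eg_j-f\|_1\to0$. By independence and (3.1.3), $E\|g_j-Eg_j\|_2^2\le Cj^{r-1}\to0$. For every ball $B$,

$$\|g_j-f\|_1=2\int(f-g_j)_+\le2\int_B|g_j-f|+2f[B^c].$$

It follows that $E\|g_j-f\|_1\to0$.

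A change of $Y_i$ changes $\|g_j-f\|_1$ by at most $2w_{ij}$. Proposition 2.3, (3.1.3) and the Borel–Cantelli lemma now yield $\|g_j-f\|_1\to0$ a.s.

Finally, $g_j$ is independent of $W_j$, so that $E\,g_j[W_j]\le\sum_{i>j}\eta_i\le2^{-j}$. Hence $g_j[W_j]\to0$ a.s. Since $\|f_n-g_j\|_1=2g_j[W_j]$ in (3.0.1), the proof is complete.

The next theorem shows that both the divergence of $A_n$ and the randomization are needed.

**THEOREM 3.2.** *(i) Assume (F2) with $\sum\alpha_n<\infty$. Let $f\ne f'$ be p.d.f.'s with $\|f-f'\|_1<2$. No sequential estimator converges in probability to the true p.d.f. under both $f$ and $f'$.*

*(ii) No deterministic estimator has the property stated in Theorem 3.1.*

PROOF. (i) Use the same $U$ under $f$ and $f'$, and couple the observations optimally as long as they have agreed. They agree for ever with probability $\prod_n(1-\frac12\alpha_n\|f-f'\|_1)>0$. On that event the two sequences of estimates coincide.

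(ii) Take $f\ne f_0$ and $\alpha_n=\pi_{n0}=\frac12$. The observations have the same law as when the true p.d.f. is $(f+f_0)/2$ and $\alpha_n=1$.

## 4. Optimal rate of convergence.

### 4.1. An upper bound for totally bounded classes.

**THEOREM 4.1.** *There are absolute constants $C_1,C_2$ such that every class $\mathcal D$ of p.d.f.'s which is totally bounded in $L^1(R^p)$ has a deterministic sequential estimator with the following property. For $0<\varepsilon\le\frac12$, let $M(\varepsilon)$ be the supremum of $\|f_n-f\|_1$ over all $n\ge1$ such that*

$$\Big(\frac{A_n^2}{n}+\varepsilon A_n\Big)\varepsilon^2\ge C_1\Big(H(\varepsilon)+\log_2^8\frac1\varepsilon\Big),\tag{4.1.1}$$

*with $M(\varepsilon)=0$ if there is no such $n$. Then, for every $f\in\mathcal D$ and every feedback (F1),*

$$E\,M(\varepsilon)\le C_2\varepsilon\qquad\text{and}\qquad\limsup_{\varepsilon\to0}M(\varepsilon)/\varepsilon\le C_2\quad\text{a.s.}$$

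PROOF. *Step 1. The marks.* Let $C_0$ be a large absolute integer. Put $\varepsilon_j=2^{-j}$ for $j\ge0$, and for $j\ge1$ put

$$\Lambda_j=C_0\lceil H(\varepsilon_j)+j^8\rceil,\qquad N_j=\Lambda_j\varepsilon_j^{-2},\qquad n_j=N_j\varepsilon_j^{-2}.$$

The contractions $P_k$ converge to the identity uniformly on the totally bounded set $\mathcal D$. We can therefore choose integers $k_j\ge0$ with $k_{j+1}\ge k_j+2j$ and

$$\sup_{f\in\mathcal D}\|P_{k_j}f-f\|_1\le1/n_j .$$

Using the digits in positions $k_j+1,\dots,k_j+2j$, define

$$G_j=\{d_{k_j+1}=\dots=d_{k_j+j}=0\},\qquad\psi_{mj}=(-1)^{d_{k_j+j+1+m}}\quad(0\le m<j).$$

For $f\in\mathcal D$ and every union $B$ of dyadic cubes of side $2^{-k_j}$,

$$|f[\psi_{mj}]|\le1/n_j,\qquad|f[B\cap G_j]-\varepsilon_jf[B]|\le1/n_j.\tag{4.1.2}$$

In particular,

$$f[G_j]\ge\varepsilon_j/2,\qquad\big|f[B\cap G_j]/f[G_j]-f[B]\big|\le\varepsilon_j.\tag{4.1.3}$$

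Let $\mathcal G_j$ be the image under $P_{k_j}$ of a minimal $\varepsilon_j$-net of $\mathcal D$. Each $f\in\mathcal D$ is within $2\varepsilon_j$ of $\mathcal G_j$. The corresponding family $\mathcal B_j$ of Proposition 2.4 has at most $e^{2H(\varepsilon_j)}$ members, and each is a union of dyadic cubes of side $2^{-k_j}$.

Let $g_0$ be uniform on the unit cube. In Step 2 we shall select $g_m\in\mathcal G_m$ for $m\ge1$. With $\tau_{mj}=\varepsilon_m/(2j^2)$, the marked version of $g_m$ is

$$q_m=g_m\cdot\prod_{j>m}\frac{1_{G_j^c}}{1-\varepsilon_j}\cdot\Big(1+\sum_{j>m}\tau_{mj}\psi_{mj}\Big).$$

The digits used here are independent fair bits under $g_m$, and $\sum_j\tau_{mj}\le\varepsilon_m$. Hence $q_m$ is a p.d.f. and $\|q_m-g_m\|_1\le3\varepsilon_m$. For $l,m<j$ we have

$$q_m=0\ \text{ on } G_j,\qquad q_m[\psi_{lj}]=\tau_{mj}1\{l=m\}.\tag{4.1.4}$$

*Step 2. The estimator.* Put $T_0=0$. Suppose that $g_0,\dots,g_{j-1}$ have been selected by time $T_{j-1}$. Let $S_{jn}$ and $\hat A_{jn}$ be the statistics of Lemma 2.2, formed from all of $X_1,\dots,X_n$ and from $q_m,\psi_{mj},\tau_{mj}$ $(m<j)$. Let $T_j$ be the first $n\ge T_{j-1}$ at which one of the following holds:

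(a) at least $N_j$ of $X_1,\dots,X_n$ lie in $G_j$;

(b) $N_j\le n\le n_j$ and $\hat A_{jn}\ge(nN_j)^{1/2}$.

If (a) holds, let $\mu_j$ be the empirical measure of the first $N_j$ observations in $G_j$. Otherwise let $\mu_j(B)=S_{jn}(1_B)/\hat A_{jn}$ with $n=T_j$. Select $g_j\in\mathcal G_j$ from $\mu_j$ as in Proposition 2.4, and publish

$$f_n=q_j\qquad\text{for }T_j\le n<T_{j+1}.$$

This defines every $f_n$, since $T_j\ge N_j\to\infty$. Before time $T_j$ only $q_0,\dots,q_{j-1}$ are published. By (4.1.4), Lemma 2.1 applies to $G_j$ with $T=T_j$, and Lemma 2.2 applies at level $j$ for $T_{j-1}\le n\le T_j$.

*Step 3. The good events.* For $1\le j\le i$ write $\lambda=2^{i-j}$. Let $E_i$ be the event on which the following four statements hold.

1. The empirical measure of the variables $Y_1,\dots,Y_{N_i}$ given by Lemma 2.1 for $G_i$ is within $\varepsilon_i$ of their common law on every $B\in\mathcal B_i$.
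2. $|Z_n(1_B)|\le(n\Lambda_i)^{1/2}$ for all $B\in\mathcal B_i$ and $n\le n_i$.
3. $|Z_n(\psi_{mj})|\le\lambda(n\Lambda_j)^{1/2}/(16j^3)$ for all $m<j\le i$ and $n\le n_j$.
4. For all $j\le i$ and $n\le T_j$, if fewer than $N_j$ of $X_1,\dots,X_n$ lie in $G_j$, then $A_n<8\lambda N_j/\varepsilon_j$.

By Proposition 2.3, the first two statements fail with probability at most $4n_i\exp(2H(\varepsilon_i)-2\Lambda_i)$.

For a given $j$, the third fails with probability at most $2jn_j\exp(-\lambda^2y_j)$, where $y_j=\Lambda_j/(512j^6)$. We have $512y_j\ge C_0^{3/4}\Lambda_j^{1/4}$, whereas $\log(2jn_j)\le C\Lambda_j^{1/4}$ with $C$ absolute. Also $512y_j\ge C_0j^2$ and $\lambda j\ge i$. For large $C_0$ this probability is therefore at most $\exp(-C_0i^2/1024)$.

For a given $j$, the fourth fails with probability at most $\exp(N_j-2\lambda N_j)\le\exp(-C_02^i)$, by Lemma 2.1(iii) and (4.1.3). We can thus fix $C_0$ so that

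$$\Pr(E_i^c)\le\varepsilon_i\qquad\text{for all } i\ge1.\tag{4.1.5}$$

On $E_i$, the third statement and (4.1.2) show that the remainders of Lemma 2.2 at level $j\le i$ satisfy

$$|R_m|\le\frac{\lambda(n\Lambda_j)^{1/2}}{4j\varepsilon_m}\qquad(m<j,\ n\le n_j).\tag{4.1.6}$$

*Step 4. Accuracy.* Put $u_j=\|q_j-f\|_1/\varepsilon_j$ if $T_j<\infty$, and $u_j=0$ otherwise. Put $\bar u_j=j^{-1}\sum_{m<j}u_m$.

Suppose that $E_j$ holds and $T_j<\infty$, and let $B\in\mathcal B_j$. In case (a), the first statement and (4.1.3) give $|\mu_j(B)-f[B]|\le2\varepsilon_j$. In case (b) we use (2.2.1), the second statement, (4.1.6) and $|f[B]-q_m[B]|\le\varepsilon_mu_m/2$. They give

$$|\mu_j(B)-f[B]|\le\frac{(n\Lambda_j)^{1/2}(1+\bar u_j/8)}{(nN_j)^{1/2}}=\varepsilon_j(1+\bar u_j/8).$$

By Proposition 2.4 and $\|q_j-g_j\|_1\le3\varepsilon_j$, we have in all cases

$$u_j\le17+\tfrac12\bar u_j+2\varepsilon_j^{-1}1_{E_j^c}.$$

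Since $u_0\le2$, induction and (4.1.5) give $Eu_j\le38$. Almost surely $E_j$ holds for all large $j$. The sequence $u_j$ is then bounded, and $\limsup u_j\le34$.

*Step 5. Speed.* Suppose that $E_i$ holds and $1\le n<T_i$. Then $T_{j-1}\le n<T_j$ for some $j\le i$, so neither (a) nor (b) holds at level $j$ and time $n$. The fourth statement gives $A_n<8\lambda N_j/\varepsilon_j$.

We claim that also $A_n<8\lambda(nN_j)^{1/2}$. For $n>n_j$ this follows from the preceding bound, and for $n<N_j$ it follows from $A_n\le n$. In the remaining case, (2.2.1) and (4.1.6) give

$$A_n=\hat A_{jn}+\sum_{m<j}R_m<(1+\lambda/4)(nN_j)^{1/2},$$

which proves the claim. Since $\lambda^2N_j\le N_i$, we conclude that

$$(A_n^2/n+\varepsilon_iA_n)\varepsilon_i^2<72\Lambda_i.\tag{4.1.7}$$

Take $C_1=144C_0$, and choose $i$ with $\varepsilon\le\varepsilon_i<2\varepsilon$. Then (4.1.1) contradicts (4.1.7). On $E_i$, every $n$ satisfying (4.1.1) is therefore at least $T_i$. Hence

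$$M(\varepsilon)\le\sum_{j\ge i}\varepsilon_ju_j+2\cdot1_{E_i^c}.$$

Both assertions now follow from Step 4 and (4.1.5), with $C_2=156$.

### 4.2. The lower bound and the exact rate.

For an estimator and a given feedback, put

$$\rho_n=\sup_{f\in\Sigma(s,L)}E\|f_n-f\|_1,\qquad\beta=\frac s{2s+p}.$$

The following inequality says that information beyond $\sum\alpha_t^2$ has to be paid for by errors in the earlier estimates.

**THEOREM 4.2.** *Assume (F2). There is $c=c(p,s,L)>0$ such that every sequential estimator, even one depending on $\{\alpha_n\}$, satisfies*

$$\rho_n\ge c\Big(1+\sum_{t=1}^n\alpha_t(\alpha_t+\rho_{t-1})\Big)^{-\beta}\qquad\text{for all } n\ge1.\tag{4.2.1}$$

*If all the estimates are at least $b>0$ on the unit cube, (4.2.1) holds without the terms $\rho_{t-1}$, with $c$ depending also on $b$.*

PROOF. Let $f,f'$ be two of the p.d.f.'s in (Σ2). Fix $U$ and $X_1,\dots,X_{t-1}$, and write $g=f_{t-1}$ and $\alpha=\alpha_t$. We may suppose that $\alpha>0$. The Kullback–Leibler divergence between the two conditional laws of $X_t$ is at most their $\chi^2$ divergence, and hence at most

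$$C\varepsilon^2\alpha^2\int_{[0,1]^p}\frac{dx}{\alpha/2+(1-\alpha)g(x)}.\tag{4.2.2}$$

Where $g\ge1/4$, the denominator is at least $1/4$. The rest of the cube has measure at most $4\|g-f\|_1$, and there the denominator is at least $\alpha/2$. So (4.2.2) is at most $C\varepsilon^2\alpha(\alpha+\|g-f\|_1)$.

Let $I_n$ be the sum in (4.2.1). By the chain rule, the divergence between the two laws of $(U,X_1,\dots,X_n)$ is at most $C\varepsilon^2I_n$. Take $\varepsilon=c'(1+I_n)^{-\beta}$ with $c'$ small. Since $1/\beta=2+p/s$, the divergence is then at most $\frac14\log Q$.

Apply Proposition 2.5 to the rule which picks the p.d.f. nearest to $f_n$. For some $f$ we obtain $\Pr(\|f_n-f\|_1\ge\varepsilon)\ge1/4$, which proves (4.2.1). If $g\ge b$, the denominator in (4.2.2) is at least $\min(b,1/2)$, and the last assertion follows.

**COROLLARY 4.3.** *Let $r_n$ be as in section 1. There are positive constants $C,c$, depending only on $p,s,L$, with the following properties.*

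*(i) Assume (F1), and use the estimator of Theorem 4.1 for $\Sigma(s,L)$. For each $f\in\Sigma(s,L)$,*

$$\limsup_{n\to\infty}\|f_n-f\|_1/r_n\le C\quad\text{a.s. on }\{A_n\to\infty\}.$$

*If the $\alpha_n$ are nonrandom, then $\rho_n\le Cr_n$ for all $n$.*

*(ii) Assume (F2), with $\{\alpha_n\}$ nonincreasing and $A_n\to\infty$. Every sequential estimator satisfies*

$$\limsup_{n\to\infty}\rho_n/r_n\ge c.$$

PROOF. (i) By (Σ1), the right side of (4.1.1) is at most $C\varepsilon^{-p/s}$. So (4.1.1) holds when $\varepsilon$ is a large constant multiple of $r_n$. If this multiple exceeds $1/2$, the bound on $\rho_n$ is trivial.

(ii) Put $\theta=s/(3s+p)<1/3$, $B_n=\max(A_n^2/n,A_n^{1-\theta})$ and $V_n=\sum_{t\le n}\alpha_t^2$. Then $r_n=B_n^{-\beta}$. Comparison with an integral gives

$$\sum_{t\le n}\alpha_tA_t^{-x}\le A_n^{1-x}/(1-x)\qquad(0<x<1).\tag{4.3.1}$$

We first show that $V_n\le4B_n$ for infinitely many $n$. Otherwise monotonicity gives $\alpha_n^2\le(A_n/n)^2\le V_n/(4n)$ for all large $n$. Then $V_n(1-1/(4n))\le V_{n-1}$, so that $V_n=O(n^{1/4})$. Hence $\alpha_n=O(n^{-3/8})=O(A_n^{-3/8})$. By (4.3.1), $V_n=O(A_n^{5/8})=o(B_n)$, which is a contradiction.

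We may suppose that $\limsup\rho_n/r_n<1$. Then $\rho_{t-1}\le2A_t^{-\theta}$ for large $t$. By (4.3.1), $1+\sum_{t\le n}\alpha_t\rho_{t-1}\le4B_n$ for large $n$. Theorem 4.2 now gives $\rho_n\ge c(8B_n)^{-\beta}$ for infinitely many $n$. This completes the proof.

REMARK. Part (ii) concerns the whole sequence of estimates. Under (F2), an estimator which publishes a p.d.f. supported outside the cube for a long time sees which observations are real. It can then do better at one later time, at the cost of being useless before.

EXAMPLE. Let $\alpha_n=n^{-\gamma}$ with $0\le\gamma<1$. The optimal rate is

$$n^{-(1-2\gamma)s/(2s+p)}\quad\text{if }\gamma\le\frac s{4s+p},\qquad\qquad n^{-(1-\gamma)s/(3s+p)}\quad\text{if }\gamma\ge\frac s{4s+p}.$$

By Theorem 4.2, estimators bounded away from zero on the cube miss this rate when $\gamma>s/(4s+p)$. When $\gamma>1/2$, their maximal risk does not even tend to zero. For $\alpha_n=1/n$ the optimal rate is $(\log n)^{-s/(3s+p)}$. For constant $\alpha_n=\alpha>0$ it is $(\alpha^2n)^{-s/(2s+p)}$.

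### 4.3. Unknown smoothness.

The measure of the set on which the estimate vanishes should be of the order of the error, and the error depends on $s$. We shall estimate it from the data. As in the theory of adaptive confidence balls (Robins and van der Vaart [9]), the size of the error can be estimated more accurately than $f$ itself.

**THEOREM 4.4.** *Let $0<s_0<s_1$ and $L>1$. There is a deterministic sequential estimator, depending only on $p,s_0,s_1,L$, with the following property. If (F2) holds with $A_n\to\infty$, then for every $s\in[s_0,s_1]$ and every $f\in\Sigma(s,L)$,*

$$\|f_n-f\|_1=O(r_n)\quad\text{a.s.}$$

PROOF. *Step 1. The estimator.* All functions are now defined on the unit cube. Let $\Pi_l$ be the $L^2$ projection onto the functions which are polynomials of degree at most $\lceil s_1\rceil$ on each dyadic cube of side $2^{-l}$. Put $\Pi_{-1}=0$ and $D_l=2^{lp}$. Scaling and Taylor's formula give

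$$\|\Pi_lu\|_2^2\le CD_l\|u\|_1^2,\qquad\|\Pi_lu\|_\infty\le C\|u\|_\infty,\qquad\|f-\Pi_lf\|_2\le CD_l^{-s/p}.\tag{4.4.1}$$

We work in stages $j=j_0,j_0+1,\dots$, where $j_0$ is large in terms of $p,s_0,s_1,L$. In stage $j$ write

$$N=2^j,\qquad P=P_{j^2},\qquad\mathcal L=\{l:j^{25}\le D_l\le N^2\}.$$

On each dyadic cube of side $2^{-j^2}$, the oscillation of $f$ is at most $N^{-2}$. Let $\kappa_x$ be the uniform p.d.f. on the cube of this kind which contains $x$.

The stage starts with a p.d.f. $g=g_j\le L$ satisfying $Pg=g$, and with a number $\varepsilon=\varepsilon_j=2^{-i}$ in $[2j^2N^{-1/2},1/2]$. Initially $g=1$ and $\varepsilon=1/2$. Put

$$G=\{d_{j^2+1}=\dots=d_{j^2+i}=0\},\qquad\psi=(-1)^{d_{j^2+i+1}},\qquad q=\frac{g\,1_{G^c}(1+\varepsilon\psi)}{1-\varepsilon}.$$

Throughout the stage we publish $q$. Note that $Pq=g$, $q[\psi]=\varepsilon$ and $\|q-g\|_1\le3\varepsilon$. Also $|f[\psi]|\le N^{-2}$ and $f[G]\ge\varepsilon/2$.

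In Steps 1 and 2, $n$ and $A_n$ are counted from the start of the stage. Because of (F2), Lemmas 2.1 and 2.2 apply, conditionally on the earlier stages, with the single p.d.f. $q$. The stage ends at the first $n\ge1$ at which one of the following holds:

(a) $N$ of its observations lie in $G$;

(b) $n\le N^2$ and $\hat A_n\ge(nN)^{1/2}$.

Every stage ends a.s., by Lemma 2.1(ii). In case (a) let $x_1,\dots,x_\nu$ be the observations in $G$, with $w=\nu=N$. Otherwise let them be all $\nu=n$ observations of the stage, with $w=\hat A_n$. In both cases $w^2\ge\nu N$. Put

$$v=\frac1w\Big(\sum_{t\le\nu}\kappa_{x_t}-(\nu-w)g\Big).$$

For $k<l$ in $\mathcal L$, write $\Delta=\Pi_l-\Pi_k$ and define

$$U_{kl}=\|\Delta v\|_2^2-w^{-2}\sum_{t\le\nu}\|\Delta\kappa_{x_t}\|_2^2,\qquad b_k^2=\max_{l\in\mathcal L,\ l>k}\big(U_{kl}-D_l^{3/5}/N\big)_+ ,$$

an empty maximum being zero. Let $\hat k\in\mathcal L$ minimize $b_k^2+D_k/N$, and call the minimum $\hat e_j^2$.

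To obtain $g_{j+1}$, project $\Pi_{\hat k}v$ in $L^2$ onto the closed convex set of p.d.f.'s bounded by $L$, and apply $P_{(j+1)^2}$. Let $\varepsilon_{j+1}$ be the largest power of $1/2$ not exceeding $\min(\hat e_j,1/2)$. It lies in the required interval, because $\hat e_j^2\ge j^{25}/N$.

*Step 2. One stage.* We show that (4.4.2), (4.4.3) and (4.4.4) below hold with conditional probability $1-O(j^{-2})$.

By Proposition 2.3 we may assume that $|Z_n(\psi)|\le jn^{1/2}$ for all $n\le N^2$. The remainder $R$ of Lemma 2.2 then satisfies $|R|\le(nN)^{1/2}/j$ for these $n$. By Lemma 2.1(iii) we may also assume that $A_n<8N/\varepsilon$ before the stage ends. Before the end we have $A_n=\hat A_n+R\le2(nN)^{1/2}$ if $n\le N^2$, while $N/\varepsilon\le(nN)^{1/2}$ if $n>N^2$. Hence, throughout the stage,

$$A_n\le1+8\min\{N/\varepsilon,(nN)^{1/2}\}.\tag{4.4.2}$$

Next write

$$v=f^*+\frac1w\sum_{t\le\nu}(\kappa_{x_t}-p_t),$$

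where $p_t\le2L$ is the conditional mean of $\kappa_{x_t}$. In case (a) we regard the $x_t$ as the independent variables of Lemma 2.1(i), so that $f^*=p_t=P(f1_G)/f[G]$. In case (b), (2.2.1) gives $f^*=Pf+(R/w)(Pf-g)$. In both cases

$$\delta_j:=\|f^*-f\|_2\le\|g_j-f\|_2/j+CN^{-2}.\tag{4.4.3}$$

In each case $f^*$ lies in a space of dimension at most two which is fixed at the start of the stage.

The following argument is applied to each of the two possible sequences $\{x_t\}$, the second being stopped at the end of the stage. Fix $l\in\mathcal L$ and $k<l$ in $\mathcal L\cup\{-1\}$. Put $\xi_t=\Delta(\kappa_{x_t}-p_t)$ and $\Xi_n=\sum_{t\le n}\xi_t$. By (4.4.1) and $p_t\le2L$,

$$\|\xi_t\|_2^2\le CD_l,\qquad\big|\,\|\xi_t\|_2^2-\|\Delta\kappa_{x_t}\|_2^2\,\big|\le C,\qquad E[\langle u,\xi_t\rangle^2\mid\text{past}]\le2L\|u\|_2^2.$$

It follows that

$$\Gamma_n=\|\Xi_n\|_2^2-\sum_{t\le n}\|\xi_t\|_2^2=2\sum_{t\le n}\langle\Xi_{t-1},\xi_t\rangle$$

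is a martingale with $E\Gamma_n^2\le Cn^2D_l$. Let $\Xi_n'$ be the projection of $\Xi_n$ onto the fixed space of dimension at most two containing $\Delta f^*$. It is a martingale with $E\|\Xi_n'\|_2^2\le4Ln$.

Apply Doob's inequality on each of the $O(j)$ dyadic ranges of $n\le N^2$. Outside an event of probability $CjD_l^{-1/5}\le Cj^{-4}$, both $|\Gamma_n|$ and $\|\Xi'_n\|_2^2$ are at most $nD_l^{3/5}/4$ for all these $n$. There are $O(j^2)$ pairs $(k,l)$. Expanding $\|\Delta v\|_2^2=\|\Delta f^*+\Xi_\nu/w\|_2^2$ and using $w^2\ge\nu N$, we obtain

$$\big|U_{kl}-\|\Delta f^*\|_2^2\big|\le\tfrac12\|\Delta f^*\|_2^2+D_l^{3/5}/N,\qquad\|\Pi_l(v-f^*)\|_2^2\le CD_l/N.\tag{4.4.4}$$

The first inequality holds for all $k<l$ in $\mathcal L$. The second comes from $k=-1$ and holds for all $l\in\mathcal L$.

By the Borel–Cantelli lemma, (4.4.2)–(4.4.4) hold a.s. for all large $j$. We fix such a sample path.

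*Step 3. The errors.* Define

$$e_j=\min_{l\ge0}\Big\{\|f-\Pi_lf\|_2+\Big(\frac{D_l+j^{25}}{2^j}\Big)^{1/2}\Big\},\qquad t_j=\min_{l\in\mathcal L}\Big\{\|f-\Pi_lf\|_2+\Big(\frac{D_l^{3/5}}{2^j}\Big)^{1/2}\Big\}.$$

For large $j$ we have $e_j\le e_{j-1}\le2e_j$. Restricting the first minimum to $\mathcal L$ changes it by a bounded factor, so $t_j=O(e_j)$. Balancing the two terms in each minimum by means of (4.4.1) gives

$$2^j=O\big(e_j^{-(2+p/s)}\big),\qquad2^j=O\big(t_j^{-(2+3p/(5s))}\big).\tag{4.4.5}$$

By (4.4.4), $b_k\le2(\|f-\Pi_kf\|_2+\delta_j)$ for each $k\in\mathcal L$. Hence $\hat e_j\le C(e_j+\delta_j)$.

For $l>\hat k$ in $\mathcal L$, (4.4.4) also gives $\|(\Pi_l-\Pi_{\hat k})f^*\|_2^2\le2\hat e_j^2+4D_l^{3/5}/N$. For $l\le\hat k$ we have $\|f-\Pi_{\hat k}f\|_2\le\|f-\Pi_lf\|_2$. Taking the $l$ which attains $t_j$, we find

$$\|f-\Pi_{\hat k}f\|_2+(D_{\hat k}/N)^{1/2}\le C(\hat e_j+t_j+\delta_j).\tag{4.4.6}$$

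From (4.4.3), (4.4.4) and (4.4.6) it follows that

$$\|g_{j+1}-f\|_2\le\|\Pi_{\hat k}v-f\|_2+N^{-2}\le C\big(e_j+\|g_j-f\|_2/j\big).$$

Thus $\|g_{j+1}-f\|_2=O(e_j)$ and $\delta_j=o(e_j)$. The left side of (4.4.6) is at least $e_j/2$, and $\varepsilon_{j+1}$ is of the order of $\hat e_j$. Consequently

$$\varepsilon_{j+1}=O(e_j),\qquad e_j=O(\varepsilon_{j+1}+t_j).\tag{4.4.7}$$

*Step 4. Conclusion.* We return to the original time scale. Let $f_n$ be published in stage $j+1$. By Step 3, $\|f_n-f\|_1=O(e_j)$, so it remains to show that $e_j=O(r_n)$.

Summing (4.4.2) over the stages gives $A_n=O((n2^j)^{1/2})$. By (4.4.5),

$$A_n^2/n=O\big(e_j^{-(2+p/s)}\big).\tag{4.4.8}$$

It also gives $A_n=O(\sum_{i\le j}2^i/\varepsilon_{i+1})$. By (4.4.7), every sufficiently large $i\le j$ falls under one of two cases.

Case (i). $\varepsilon_{i+1}\ge ce_j$. These terms sum to $O(2^j/e_j)$, which is $O(e_j^{-(3+p/s)})$ by (4.4.5).

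Case (ii). $t_i\ge ce_j$. Then $2^i=O(e_j^{-(2+3p/(5s))})$ by (4.4.5). The lower bound on $\varepsilon_{i+1}$ shows that the $i$-th term is $O(2^{3i/2})$. These terms therefore sum to $O(e_j^{-(3+9p/(10s))})$.

Hence $A_n=O(e_j^{-(3+p/s)})$. Together with (4.4.8) this gives $e_j=O(r_n)$, which completes the proof.

REMARK. We have not determined whether Theorem 4.4 remains true under (F1). Its proof lets the set $G$ grow from one stage to the next, and this does not help if older estimates are still being sampled.
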